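# Nearly Sharp Sample Complexity for Exact System Identification under Stealthy Attacks, With or Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sum-of-norms estimator for a linear system of order $n$ that is attacked at each time with probability $p$. Attacks have uniformly random directions, and their lengths may depend on the past. We show that, over all systems with spectral radius at most $\rho\le1$, the horizon this estimator needs for exact recovery is
$$\frac{n}{p(1-p)^2}+\min\Big\{\frac{n}{1-\rho},\ \frac{n^2}{(1-p)^2}\Big\}$$
up to logarithmic factors. We prove both the upper and the lower bound. The earlier guarantee in this model grows like $n^2(1-p)^{-2}(1-\rho)^{-5}$. For contractions, including orthogonal matrices, the first term alone suffices. The guarantees extend to mildly unstable systems and to systems with inputs. The proof applies a scalar causal filter to the trajectory. The filter appears only in the analysis, so the estimator is unchanged.

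## I. Introduction

When a dynamical system is disturbed at some times and evolves exactly at the others, a finite trajectory can determine its parameters without error. Least squares does not achieve this, because it averages over all samples. Feng and Lavaei [2] showed that minimizing the sum of the Euclidean norms of the residuals can. In regression with independent samples, estimators of this type tolerate a corrupted fraction close to one when the corruption is suitably random [8]. Along a trajectory the question is harder, since every attack enters all later regressors.

Yalcin, Zhang, Lavaei, and Arcak [1] proved that exact recovery remains possible for every attack probability $p<1$ if the attacks are stealthy. Write $q=1-p$. For $\rho\in[1/2,1)$, and ignoring logarithms and distributional constants, their Theorem 2 requires a horizon of order
$$\frac{n}{pq(1-\rho)}+\frac{n^2}{q^2(1-\rho)^5}.\tag{1}$$
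The theorem is stated for the spectral radius $\rho$ of the system matrix $\bar A$. Its proof uses $\|\bar A^k\|\le\rho^k$, so the argument applies when $\rho$ bounds the operator norm.

Later work has mainly widened the model. Zhang et al. [3] treat nonlinear systems with bounded basis functions, or with Lipschitz ones under a contraction condition. Kim and Lavaei [4] analyze the entrywise $\ell_1$ estimator for a larger class of attacks. They assume $\|\bar A\|<1$ and obtain the horizon $n/[pq^2(1-\|\bar A\|)^2]$ up to logarithms; [1] also states a bound linear in $n$ for that estimator. The analysis of combined noise and attacks in [5] again assumes a strict contraction, while [6] bounds the estimation error under outliers. These exact recovery bounds for linear systems diverge as $\|\bar A\|\to1$. For least squares under Gaussian noise, in contrast, no spectral gap is needed [7].

Our proof uses several existing ideas. Filtering a trajectory to remove slow modes, often through the minimal or characteristic polynomial, appears in [9]–[12]. Our fixed-point equation is a frequency-domain relative of the scatter equations of Maronna [13] and Forster [14]. Bounding a quadratic random matrix by its flattenings follows [15], [16], and least-squares dual certificates are standard in sparse recovery [17]. What we add is a filter that is close to the identity and yet makes the Gram matrix concentrate, together with a certificate built from it.

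**Contributions:** We work in the attack model of [1].

**i)** For every matrix with spectral radius at most $\rho\le1$, the true system is the unique solution once the horizon exceeds
$$T_\star(n,p,\rho):=\frac{n}{pq^2}+\min\Big\{\frac n{1-\rho},\frac{n^2}{q^2}\Big\}\tag{2}$$
by a polylogarithmic factor. No norm or eigenvector condition number enters.

**ii)** If $\|\bar A\|\le1$, the horizon $n/(pq^2)$ suffices up to logarithms. This removes a factor $n$ from the second term of (1), and removes the spectral gap altogether.

**iii)** Both rates are sharp for this estimator, up to logarithms.

**iv)** Unstable eigenvalues are tolerated if the sum of their logarithmic moduli is at most $q^2$, up to logarithms. This order is also sharp. We also extend the upper bounds to systems with inputs.

Sections II and III give the tools and the model. Section IV treats autonomous systems, and Section V adds inputs. Section VI discusses limitations. All proofs are in the Appendix.

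## II. Notation and Preliminaries

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The letter $C$ denotes a large universal constant that may change between occurrences. For matrices $Q_\alpha$ of equal size, $\operatorname{row}(Q_\alpha)$ and $\operatorname{col}(Q_\alpha)$ are their horizontal and vertical concatenations. The symbol $\int$ means the average over the unit circle, and $h_k$ is the $k$th Taylor coefficient of $h(z)$, with $h_k=0$ for $k<0$.

Given a horizon $T$ and $\delta\in(0,1]$, set $\Lambda=\log(eT/\delta)$. An event is *negligible* if its probability is at most $e^{-10\Lambda}$.

**Definition 1 (Gaussian Domination).** A random vector $\omega$ is *$R$-dominated* given a $\sigma$-field $\mathcal H$ if $\mathbb E[\Phi(\omega)\mid\mathcal H]\le\mathbb E\Phi(Rg)$ for every convex $\Phi$, where $g$ is standard Gaussian.

A uniform unit vector $f\in\mathbb R^n$ is $\sqrt{2/n}$-dominated. To see this, write $g=\|g\|f$ and use Jensen's inequality with $\mathbb E\|g\|\ge\sqrt{n/2}$.

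In the next two lemmas, $(\mathcal H_s)$ is a filtration, $v$ is deterministic, and all matrices have at most $T^3$ rows and columns.

**Lemma 1.** Let $\omega_s$ be $\mathcal H_s$-measurable and $R$-dominated given $\mathcal H_{s-1}$. Let the matrices $Q_{si}$ be $\mathcal H_{s-1}$-measurable. Outside a negligible event,
$$\max\{\|\operatorname{row}(Q_{si})\|,\|\operatorname{col}(Q_{si})\|\}\le v\ \Longrightarrow\ \Big\|\sum_{s,i}\omega_{si}Q_{si}\Big\|\le CRv\sqrt\Lambda .$$

**Lemma 2 (Matrix Freedman Inequality [19]).** Let $P_s$ be $\mathcal H_s$-measurable with $0\preceq P_s\preceq LI$, and put $\bar P_s=\mathbb E[P_s\mid\mathcal H_{s-1}]$. Outside a negligible event,
$$\Big\|\sum_s\bar P_s\Big\|\le v\ \Longrightarrow\ \Big\|\sum_s(P_s-\bar P_s)\Big\|\le C\big(\sqrt{Lv\Lambda}+L\Lambda\big).$$

This is Theorem 1.2 of [19], since the predictable variance is at most $L\sum_s\bar P_s$.

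Finally, fixed vectors $v_j$ and independent uniform signs $\varepsilon_j$ satisfy $\mathbb E\|\sum\varepsilon_jv_j\|^4\le3(\sum\|v_j\|^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\Big(\big\|\textstyle\sum_j\varepsilon_jv_j\big\|^2\ge\frac12\sum_j\|v_j\|^2\Big)\ge\frac1{12}.\tag{3}$$

## III. Problem Formulation

The system is $x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_0=0$. The autonomous case is $m=0$. The estimator is
$$\min_{A,B}\ \sum_{t=0}^{T-1}\|x_{t+1}-Ax_t-Bu_t\|.\tag{CO-L2}$$
*Exact recovery* means that $(\bar A,\bar B)$ is its unique solution.

**Assumption 1 (Stealthy Attacks [1]).** We have $\bar d_t=\xi_t\ell_tf_t$. For some filtration $(\mathcal F_t)$, the three factors are $\mathcal F_{t+1}$-measurable. Conditionally on $\mathcal F_t$, they are independent and satisfy:

1. $\xi_t$ is Bernoulli with parameter $p\in(0,1)$;
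2. $f_t$ is uniform on the unit sphere;
3. $\ell_t$ has mean zero, sub-Gaussian parameter $\sigma$, and variance in $[c^2\sigma^2,\sigma^2]$, where $c\in(0,1]$.

If $m>0$, the input $u_t\sim N(0,\varsigma^2I)$, with $\varsigma>0$, is $\mathcal F_t$-measurable, and $u_{t+1}$ is independent of $(\mathcal F_t,\xi_t,\ell_t,f_t)$.

This assumption is in force throughout. The attack times are $\mathcal K=\{t<T:\xi_t=1\}$, and the other times are *clean*. We absorb the sign of $\ell_t$ into $f_t$. This preserves independence and uniformity, and leaves $\ell_t\ge0$ with $\mathbb P(\ell_t>s\sigma\mid\mathcal F_t)\le2e^{-s^2/2}$.

To treat all $m\ge0$ together, put $N=n+m$ and
$$\phi_t=\begin{bmatrix}\sqrt n\,x_t/\sigma\\ \sqrt p\,u_t/\varsigma\end{bmatrix},\quad w_t=\begin{bmatrix}\sqrt n\,\bar d_{t-1}/\sigma\\ \sqrt p\,u_t/\varsigma\end{bmatrix},\quad \mathsf A=\begin{bmatrix}\bar A&\frac\varsigma\sigma\sqrt{n/p}\,\bar B\\0&0\end{bmatrix},$$
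with $\xi_{-1}=\ell_{-1}=0$ and $\bar d_{-1}=0$. Then $\phi_t=\sum_{s=0}^t\mathsf A^{t-s}w_s$. When $m=0$, we have $\mathsf A=\bar A$.

Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $\mathsf A$, with multiplicity. Our bounds involve
$$\rho=\max_j|\lambda_j|,\qquad \mathfrak m=\sum_{j=1}^d\log\max\{1,|\lambda_j|\},\qquad \nu=\min\Big\{d,\ \log\big(eT\max_{0\le k\le T}\|\mathsf A^k\|\big)\Big\}.$$
Note that $1\le\nu\le N$, and that $\mathfrak m=0$ exactly when $\rho\le1$.

We use a strict form of the optimality conditions in [1], [2].

**Lemma 3.** Suppose that $\{\phi_t:t\notin\mathcal K\}$ spans $\mathbb R^N$, and that there are vectors $\gamma_t$ with $\|\gamma_t\|\le1/2$ such that
$$\sum_{t\notin\mathcal K}\gamma_t\phi_t^\top=\sum_{t\in\mathcal K}f_t\phi_t^\top.$$
Then exact recovery holds.

## IV. Autonomous Systems

Without a spectral gap, the Gram matrix of the states need not concentrate. We therefore study a filtered trajectory. The definition and the two propositions below are stated for general $N$, so that Section V can reuse them. Let
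$$H(z)=(I-z\mathsf A)^{-1},\qquad\Sigma(h)=\sum_{k=0}^{T-1}(1-k/T)\,h_kh_k^\top .$$

**Definition 2 (Admissible Filter).** Let $b$ be a real rational function with $|b|\le1$ on the closed unit disk. It is *admissible at level $M$* if, for some $W\succ0$, the function $h=W^{-1/2}bH$ is analytic on that disk and
$$\max_{|z|=1}\|h(z)\|_F^2\le M,\qquad\sum_k\|h_k\|_F^2\le4N,\qquad\tfrac15I\preceq\Sigma(h)\preceq I.\tag{4}$$
Its *distortion* is $\mu=\int|1-b|$.

The level determines how soon the filtered Gram matrix concentrates. The distortion measures how much of each state has to be reconstructed from other samples.

**Proposition 1.** There is a universal $\epsilon>0$ with the following property. Suppose that a filter of distortion $\mu$ is admissible at level $M$, and that
$$M+\frac{N\Lambda}p\le\frac{\epsilon c^4T}{\Lambda^4},\qquad\theta:=\frac{N\Lambda^2}{pT}+\mu\le\frac{\epsilon c^4q^2n}{N\Lambda}.\tag{5}$$
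Then exact recovery holds with probability at least $1-\delta$.

The existence of such filters is a deterministic question.

**Proposition 2.**

(a) If $\rho<1$, $M=2N/(1-\rho)$, and $T\ge2M$, then $b=1$ is admissible at level $M$.

(b) There is a universal $C_0\ge4$ such that, if $0<M\le T$ and $\eta:=\mathfrak m+C_0N\nu/M\le1/2$, then some filter with $\mu\le e\Lambda\eta$ is admissible at level $M$.

Combining the two propositions gives the main result.

**Theorem 1.** Let $m=0$. Then $\bar A$ is the unique solution of (CO-L2) with probability at least $1-\delta$ in each of the following cases.

(a) $\rho<1$ and
$$T\ge\frac{C\Lambda^5}{c^4}\Big[\frac n{pq^2}+\frac n{1-\rho}\Big].$$

(b) $\mathfrak m\le c^4q^2/(C\Lambda^2)$ and
$$T\ge\frac{C\Lambda^6}{c^8}\Big[\frac n{pq^2}+\frac{n\nu}{q^2}\Big].$$

In (a), the cost of slow dynamics is added to the cost of frequent attacks, whereas in (1) the two are multiplied. In (b), $\nu$ is at most $n$ for every matrix, and at most $\log(eT)$ for a contraction. These two bounds, and the Borel–Cantelli lemma with $\delta=T^{-2}$, give the following.

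**Corollary 1.** Let $m=0$ and $\rho\le1$.

(a) Exact recovery holds with probability at least $1-\delta$ if $T\ge Cc^{-8}\Lambda^6\,T_\star(n,p,\rho)$.

(b) If $\|\bar A\|\le1$, then $T\ge Cc^{-8}\Lambda^7n/(pq^2)$ suffices.

(c) Almost surely, exact recovery holds for all sufficiently large $T$.

The next theorem shows that only the logarithms and the dependence on $c$ can be improved in (a) and (b).

**Theorem 2.** Let $m=0$ and $\bar d_t=\xi_tf_t$, which satisfies Assumption 1 with $c=\sigma=1$. There is a universal $\epsilon_0>0$ such that exact recovery fails with probability at least $\epsilon_0p^2$ in each of the following cases.

(a) $\bar A=0$ and $T\le\epsilon_0n/(pq^2)$.

(b) $T\log^2(eT)\le\epsilon_0T_\star(n,p,\rho)$ for a given $\rho\in[0,1]$, and $\bar A$ is a suitable matrix of spectral radius at most $\rho$.

(c) $\bar A=\lambda I$, $T\ge1/(\epsilon_0q^2)$, and $\log\lambda\ge q^2\log(T)/\epsilon_0$.

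Fix $c$ and take $\delta=\epsilon_0p^2/2$, so that $\Lambda\le C\log(eT)$ whenever $T\ge1/p$. The horizon beyond which every matrix of spectral radius at most $\rho$ is recovered with probability $1-\delta$ then lies between constant multiples of $T_\star/\log^2T_\star$ and $T_\star\log^6T_\star$.

The second term of (2) is forced by a Jordan block, and Corollary 1(b) shows that it is absent for contractions. In case (c) we have $\mathfrak m=\log\lambda$, so the restriction on $\mathfrak m$ in Theorem 1(b) is also sharp up to logarithms.

## V. Systems with Input Sequence

For $m>0$, the matrix $\mathsf A$ has the same $\rho$ and $\mathfrak m$ as $\bar A$, and $\nu\le n+1$.

**Theorem 3.** The pair $(\bar A,\bar B)$ is the unique solution of (CO-L2) with probability at least $1-\delta$ in each of the following cases.

(a) $\rho<1$ and
$$T\ge\frac{C\Lambda^5}{c^4}\Big[\frac{N^2}{npq^2}+\frac N{1-\rho}\Big].$$

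(b) $\mathfrak m\le c^4q^2n/(CN\Lambda^2)$ and
$$T\ge\frac{C\Lambda^6}{c^8}\,\frac{N^2}{nq^2}\Big[\frac1p+\nu\Big].$$

When $m=O(n)$ and $\rho\le1$, the rate is again $T_\star$, uniformly in $\bar B$, $\sigma$, and $\varsigma$. The corresponding result in [1, Theorem 4] is quadratic in $n$ and depends on these quantities. Its hypotheses differ from ours: it assumes controllability, whereas we keep the lower bound on the attack variance.

## VI. Discussion and Conclusion

We determined, up to logarithms, the worst-case horizon at which the sum-of-norms estimator recovers a linear system under stealthy attacks. The answer covers every order, every attack probability, and every spectral radius up to and including one.

Three limitations remain. Our bounds contain higher powers of $\log(T/\delta)$ than those of [1], [4], so the earlier bounds can be smaller for strict contractions when $\delta$ is extremely small. The lower bounds concern (CO-L2), not all estimators. Finally, the proof uses the uniformity of the attack directions, and it does not cover the entrywise $\ell_1$ estimator or the wider attack classes of [3], [4].

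## Appendix

### A. Proofs for Results in Main Part

#### 1) Proof of Lemma 1

Replace each $Q_{si}$ by its symmetric dilation. The hypothesis becomes $\|\sum Q_{si}^2\|\le v^2$. For symmetric $K,Q$ and a standard normal scalar $g$,
$$\mathbb E\operatorname{tr}e^{K+gQ}\le\operatorname{tr}e^{K+Q^2/2}$$
by [18, Corollary 3.3 and Lemma 4.3]. The trace exponential is convex, so domination lets us replace $\omega_s$ by a Gaussian vector and apply this inequality to one coordinate at a time. Hence, for $\tau>0$,
$$\operatorname{tr}\exp\sum_{s\le t}\sum_i\big(\tau\omega_{si}Q_{si}-\tfrac12\tau^2R^2Q_{si}^2\big)$$
is a supermartingale. By Markov's inequality, the probability that the hypothesis holds and the norm exceeds $u$ is at most $2T^3\exp(-u^2/(2R^2v^2))$. ∎

#### 2) Proof of Lemma 3

Any other parameter pair has residuals $\bar d_t-Z\phi_t$ for some $Z\ne0$. For $t\in\mathcal K$, we have $\|\bar d_t-Z\phi_t\|\ge\ell_t-\langle f_t,Z\phi_t\rangle$. The objective therefore increases by at least
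$$\sum_{t\notin\mathcal K}\|Z\phi_t\|-\sum_{t\in\mathcal K}\langle f_t,Z\phi_t\rangle.\tag{6}$$
By the hypothesis, this is at least $\frac12\sum_{t\notin\mathcal K}\|Z\phi_t\|>0$. ∎

If all $\ell_t>0$, then (6) is the directional derivative of the objective. In that case, recovery fails whenever (6) is negative for some $Z$.

#### 3) Proof of Proposition 1

We may take $\sigma=1$. By (5), $pT\ge N/(\epsilon c^4)$. We will discard at most $CT$ negligible events, whose total probability is at most $\delta$.

Put $R=5\sqrt\Lambda$. Each event $\{\ell_t>R\}$ is negligible. We may therefore replace $\ell_t$ by $\ell_t\mathbf 1\{\ell_t\le R\}$ in the definitions of $w_t$ and $\phi_t$, keeping the same filtration. The conditional fourth moment of $\ell_t$ is at most $16$. By Cauchy–Schwarz, the truncated variable has conditional second moment in $[c^2/2,1]$.

Let $\mathcal F_{-1}$ be trivial, and let $\mathcal G_t$ be generated by $\mathcal F_t$, $\ell_t$, and the whole sequence $\xi$. The indicators after time $t$ are independent of $\mathcal F_{t+1}$, so $(f_t,u_{t+1})$ is independent of $\mathcal G_t$.

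Let $X\in\mathbb R^{T\times N}$ have rows $X_t^\top$, where $X_t=W^{-1/2}\phi_t/\sqrt{pT}$. Let $\mathcal B=[b_{t-s}]_{0\le t,s<T}$ and $Y=\mathcal BX$. Then $\|\mathcal B\|\le1$, and the rows of $Y$ are given by
$$Y_t=(pT)^{-1/2}\sum_{s\le t}h_{t-s}w_s .$$
In particular, $Y_t$ is $\mathcal F_t$-measurable. The following lemma is proved in Part B.

**Lemma 4.** Outside $CT$ negligible events,
$$\tfrac{c^2}{20}I\preceq Y^\top Y\preceq2I,\qquad\max_t\|Y_t\|^2\le\frac{CN\Lambda^2}{pT}.$$

*Step 1: Factoring the filter.* Put $a=1-b$. In $L^2$ of the circle, with the real inner product $\operatorname{Re}\int f\bar g$, define
$$U_t=z^t|a|^{1/2},\qquad V_t=z^ta|a|^{-1/2},\qquad0\le t<T,$$
with value zero where $a=0$. Then $\langle U_t,V_s\rangle=a_{t-s}$ and $\|U_t\|^2=\|V_t\|^2=\mu$.

Write these functions in an orthonormal basis of their real span, and use the coordinate vectors as the rows of matrices $U$ and $V$. These matrices are deterministic and have at most $2T$ columns. Since $|a|\le2$, Parseval's identity gives $\|U\|,\|V\|\le\sqrt2$. Moreover, $UV^\top=I-\mathcal B$ is lower triangular, and
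$$X=Y+UV^\top X.\tag{7}$$

*Step 2: Sampling the clean times.* Let $D=\operatorname{diag}((1-\xi_t)/q)$, $\Delta=D-I$, and $J=[Y\ U\ V]$. The row $J_t$ is $\mathcal F_t$-measurable. By Lemma 4, $\|J_t\|^2\le C\theta$ and $\|J\|^2\le6$.

Apply Lemma 2, in the filtration $(\mathcal F_{t+1})$, to the matrices $D_{tt}J_tJ_t^\top\mathbf 1\{\|J_t\|^2\le C\theta\}$. Together with (5), this gives
$$\|J^\top\Delta J\|\le C\big(\sqrt{\theta\Lambda/q}+\theta\Lambda/q\big)\le c^2/50.\tag{8}$$

*Step 3: The clean Gram matrix.* By (7), $X=[Y\ U]E$ with $E=\operatorname{col}(I,V^\top X)$. For every vector $v$, we have $\|Xv\|^2\ge\|Yv\|^2\ge c^2\|v\|^2/20$. Hence
$$\|Ev\|^2\le\|v\|^2+2\|Xv\|^2\le22c^{-2}\|Xv\|^2 .$$
By (8), $|v^\top X^\top\Delta Xv|\le\frac12\|Xv\|^2$. Therefore
$$G:=X^\top DX\succeq\tfrac12X^\top X\succeq\tfrac{c^2}{40}I,$$
and the clean regressors span $\mathbb R^N$. Also,
$$|X_t^\top v|\le\|J_t\|\,\|Ev\|\le Cc^{-1}\sqrt\theta\,\|G^{1/2}v\|.$$
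Thus $\|G^{-1/2}X_t\|\le Cc^{-1}\sqrt\theta$, and
$$\|G^{-1}X_t\|\le Cc^{-2}\sqrt\theta.\tag{9}$$

*Step 4: A causal representation.* On the event $\|V^\top\Delta U\|\le1/2$, which depends only on $\xi$, define
$$\mathcal R=U(I+V^\top\Delta U)^{-1}V^\top=\sum_{j\ge0}(-UV^\top\Delta)^jUV^\top.$$
Set $\mathcal R=0$ otherwise. The matrix $\mathcal R$ is lower triangular and is a function of $\xi$. Its columns have norm at most $\sqrt{8\mu}$.

Multiplying (7) by $V^\top\Delta$ and adding $V^\top X$ gives
$$V^\top DX=(I+V^\top\Delta U)V^\top X+V^\top\Delta Y.$$
Under (8), we can solve for $V^\top X$ and substitute into (7). The result is
$$X=Y'+\mathcal RDX,\qquad Y':=Y-\mathcal R\Delta Y.\tag{10}$$
Inequality (8) also gives $\|V^\top\Delta Y\|\le1/2$, so $\|Y'\|\le3$. Since $\mathcal R$ is lower triangular, the row $Y'_t$ is $\mathcal G_t$-measurable.

*Step 5: The certificate.* Let $F$ have rows $\xi_tf_t^\top$. The vector $f_t$ is $\sqrt{2/n}$-dominated given $\mathcal G_t$. We apply Lemma 1 to two kinds of sums.

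- In $F^\top Y'$, the coefficient of $f_{ti}$ is $\xi_te_iY_t'^\top$. The squared norms of the two concatenations are at most $\|Y'\|_F^2\le9N$ and $n\|Y'\|^2\le9n$.
- In $F^\top\mathcal Re_s$, the coefficient of $f_{ti}$ is $\xi_t\mathcal R_{ts}e_i$. Both squared norms are at most $8n\mu$.

It follows that
$$\|F^\top Y'\|\le C\sqrt{N\Lambda/n},\qquad\max_s\|F^\top\mathcal Re_s\|\le C\sqrt{\mu\Lambda}.\tag{11}$$
For clean $t$, set
$$\gamma_t=q^{-1}\big(F^\top\mathcal Re_t+F^\top Y'G^{-1}X_t\big).$$
By (10),
$$\sum_{t\notin\mathcal K}\gamma_tX_t^\top=F^\top\mathcal RDX+F^\top Y'=F^\top X .$$
This is the identity of Lemma 3, after an invertible change of coordinates. By (9), (11), and (5),
$$\|\gamma_t\|\le Cq^{-1}c^{-2}\sqrt{\theta N\Lambda/n}\le C\sqrt\epsilon\le1/2 .$$
Lemma 3 completes the proof. ∎

#### 4) Proof of Proposition 2(a)

Take $W=\sum_{k\ge0}\mathsf A^k(\mathsf A^k)^\top$. Put $\hat A=W^{-1/2}\mathsf AW^{1/2}$ and $\hat H=(I-z\hat A)^{-1}$. Then $h=\hat HW^{-1/2}$, $\sum_kh_kh_k^\top=I$, and $W^{-1}=I-\hat A\hat A^\top$. On the unit circle,
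$$hh^*=\hat H(I-\hat A\hat A^\top)\hat H^*=\hat H+\hat H^*-I.\tag{12}$$
Taking traces gives a sum of Poisson kernels over the $N$ eigenvalues of $\mathsf A$, as is familiar from rational orthonormal bases [20]:
$$\|h(z)\|_F^2=\sum_\lambda\frac{1-|\lambda|^2}{|1-\lambda z|^2}\le M.$$
By (12) and Parseval's identity,
$$\sum_{j\ge1}\hat A^j(\hat A^j)^\top\preceq\int(hh^*)^2\preceq M\int hh^*=MI.$$
Since $\sum_{k\ge j}h_kh_k^\top=\hat A^j(\hat A^j)^\top$, we conclude that
$$0\preceq I-\Sigma(h)\preceq\frac1T\sum_kk\,h_kh_k^\top\preceq\frac MTI\preceq\frac12I.$$
This proves (4). ∎

#### 5) Proof of Proposition 2(b)

*Step 1: A fixed point.* Let $\chi(z)=\prod_{j=1}^d(1-\lambda_jz)$. Then $Q=\chi H$ is a real matrix polynomial of degree at most $d-1$, with $Q(0)=I$. When $Q(z)$ is expanded in the linearly independent matrices $I,\mathsf A,\dots,\mathsf A^{d-1}$, the last coefficient is $z^{d-1}$. Hence $Q(z)$ is never the zero matrix.

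For $W\succeq I$, the Fejér–Riesz theorem gives a unique real polynomial $\psi_W$ of degree at most $d$, with $\psi_W(0)>0$ and no zeros in the closed disk, such that
$$|\psi_W|^2=|\chi|^2+\|W^{-1/2}Q\|_F^2/M\qquad\text{on }|z|=1.$$
The right side is strictly positive, so the integral formula for outer functions shows that $\psi_W$ depends continuously on $W$.

The function $b_W=\chi/\psi_W$ has modulus less than one on the closed disk. Its Taylor coefficients are thus bounded by one, so $\|\Sigma(b_WH)\|\le L$ for a finite $L$ that does not depend on $W$. Brouwer's theorem, applied on the set $\{I\preceq W\preceq(1+L)I\}$, gives a solution of
$$W=I+\Sigma(b_WH).$$
Fix this $W$ and drop the subscripts. The function $h=W^{-1/2}Q/\psi$ is analytic on the closed disk, and
$$|b|^2+\|h\|_F^2/M=1\ \text{ on }|z|=1,\qquad\Sigma(h)=I-W^{-1}.\tag{13}$$
This gives the first condition in (4), as well as $\Sigma(h)\preceq I$.

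*Step 2: Total energy.* From $\operatorname{tr}\Sigma(h)\le N$, we get $\sum_{k\le T/2}\|h_k\|_F^2\le2N$.

For the remaining terms, consider the Hankel matrix $[\operatorname{vec}h_{i+j}]_{i,j\ge0}$. Its operator norm is at most $\max_{|z|=1}\|h\|_F\le\sqrt M$. Its rank is at most $d$, because $\sum_l\psi_lh_{k-l}=0$ for $k\ge d$. Its squared Frobenius norm therefore satisfies
$$\sum_k(k+1)\|h_k\|_F^2\le dM.$$
Thus $\sum_{k>T/2}\|h_k\|_F^2\le2dM/T\le2N$, which proves the second condition in (4).

Put $\varphi=\log(1/|b|)\ge0$ on the circle, and $\bar\varphi=\int\varphi$. By (13) and the hypothesis on $\eta$,
$$\int(1-e^{-2\varphi})\le4N/M\le1/2.\tag{14}$$
Jensen's formula gives
$$\log(1/b(0))=\int\log|\psi|=\mathfrak m+\bar\varphi.\tag{15}$$
We now bound $\bar\varphi$ in two ways.

*Step 3: The bound by the degree.* Form $\chi_o$ from $\chi$ by replacing each factor having $|\lambda_j|>1$ with $|\lambda_j|(1-z/\bar\lambda_j)$. Then $|\chi_o|=|\chi|$ on the circle, $\chi_o(0)=e^{\mathfrak m}$, and $\chi_o$ has no zeros in the open disk.

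The function $\zeta=\log(\psi/\chi_o)$ is analytic in the open disk, with $\zeta(0)=\bar\varphi$. Its real part is nonnegative by the maximum principle, and has boundary values $\varphi$. Each of the at most $2d$ linear factors contributes less than $\pi/2$ to the argument, so $|\operatorname{Im}\zeta|\le\pi d$.

For $x\ge0$ and $|y|\le\pi/4$, we have $|\tanh(x+iy)|\le1$ and
$$\operatorname{Re}\tanh(x+iy)=\frac{\sinh2x}{\cosh2x+\cos2y}\le\tanh2x.$$
The mean value property of the bounded analytic function $\tanh(\zeta/(4d))$ now gives
$$\tanh\frac{\bar\varphi}{4d}\le\int\tanh\frac\varphi{2d}\le\int(1-e^{-2\varphi})\le\frac{4N}M\le\frac12 .$$
Hence $\bar\varphi\le32dN/M$.

*Step 4: The bound by the growth.* Let $g=\max_{0\le k\le T}\|\mathsf A^k\|$ and $r=(eg)^{-1/T}$. Submultiplicativity gives $r^k\|\mathsf A^k\|\le ge^{-k/T}$ for all $k$. In particular, $r\rho<1$. Define
$$\Pi(z)=\frac{r^d\chi(z)}{\prod_j(z-r^2\bar\lambda_j)}.$$
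Both $\Pi$ and $\Pi H$ are analytic on $|z|\ge r$, including at infinity, and $|\Pi|=1$ on $|z|=r$. Consequently $|\Pi|\le1$ on the unit circle, and
$$\int\|\Pi H\|_F^2\le\int\|H(rz)\|_F^2=\sum_kr^{2k}\|\mathsf A^k\|_F^2\le NTg^2 .$$
Jensen's formula gives $\int\log(1/|\Pi|)=d\log(1/r)-\mathfrak m\le N\log(eg)/M$. Since $W\succeq I$,
$$e^{2\varphi}\le1+\|H\|_F^2/M\le|\Pi|^{-2}\big(1+\|\Pi H\|_F^2/M\big)\tag{16}$$
almost everywhere on the circle.

By (14), the set $\mathcal E=\{2\varphi>1\}$ has measure at most $8N/M$. Outside $\mathcal E$, use $2\varphi\le2(1-e^{-2\varphi})$. On $\mathcal E$, use (16), the concavity of the logarithm, and the fact that $s\log(1+K/s)$ increases in $s$. This yields
$$2\bar\varphi\le\frac{8N}M+\frac{2N\log(eg)}M+\frac{8N}M\log\Big(1+\frac{Tg^2}8\Big)\le\frac{CN\log(eTg)}M .$$

*Step 5: Conclusion.* Steps 3 and 4 give $\bar\varphi\le C_0N\nu/M$. By (15), $b(0)\ge1-\eta\ge1/2$. The fixed-point equation gives $W\succeq(1+b(0)^2)I$, so $\Sigma(h)\succeq I/5$ by (13). Thus $b$ is admissible.

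To bound the distortion, we use the classical argument for Kolmogorov's conjugate function inequality. The function $a=1-b$ has positive real part, $|a|\le2$, and $a(0)\le\eta$. For $s=1/\Lambda$,
$$\operatorname{Re}a^{1-s}\ge\sin(\pi s/2)\,|a|^{1-s}\ge s|a|^{1-s}.$$
The mean value property gives
$$\mu\le2^s\int|a|^{1-s}\le\Lambda\eta\,(2/\eta)^{1/\Lambda}\le e\Lambda\eta,$$
where the last step uses $\eta\ge1/T$. ∎

#### 6) Proof of Theorems 1 and 3

Theorem 1 is the case $m=0$ of Theorem 3. In case (a), use Proposition 2(a). The distortion is zero, and the assumed bound on $T$ implies (5).

In case (b), take $M=\epsilon c^4T/(2\Lambda^4)$. For $C$ large enough, the hypotheses give the first inequality in (5), together with
$$\frac{N\Lambda^2}{pT}\le\frac{\epsilon c^4q^2n}{2N\Lambda},\qquad\eta=\mathfrak m+\frac{2C_0N\nu\Lambda^4}{\epsilon c^4T}\le\frac{\epsilon c^4q^2n}{2eN\Lambda^2}.$$
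Proposition 2(b) then provides a filter satisfying the second inequality in (5). In both cases, Proposition 1 applies. ∎

#### 7) Proof of Theorem 2

If $x_0,\dots,x_{T-1}$ do not span $\mathbb R^n$, the solution is not unique. We may therefore assume $T>n$.

*Part (a).* Suppose that $T\le\epsilon_1n/(pq^2)$ for a small universal $\epsilon_1$. Here $x_t=\xi_{t-1}f_{t-1}$. If $pT\le n/2$, then with probability at least $1/2$ there are fewer than $n$ attacks, and the states do not span.

Otherwise $q^2<2\epsilon_1$. With probability at least $1/2$, there are at most $2qT$ clean times. Condition on such a sequence $\xi$. The set $\mathcal P=\{1\le t<T:\xi_{t-1}=\xi_t=1\}$ has size $k\ge T-1-4qT\ge T/4$. Take
$$Z=\sum_{t\in\mathcal P}f_tf_{t-1}^\top,\qquad\text{so that}\qquad\sum_{t\in\mathcal K}\langle f_t,Zx_t\rangle=\|Z\|_F^2 .$$
Multiplying the $f_t$ by independent uniform signs $\varepsilon_t$ preserves their law, and the products $\varepsilon_t\varepsilon_{t-1}$ are again independent uniform signs. By (3), $\|Z\|_F^2\ge k/2$ with probability at least $1/12$.

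The same symmetrization shows that, for clean $t$,
$$\mathbb E\|Zx_t\|^2=\sum_{s\in\mathcal P}\mathbb E\langle f_{s-1},x_t\rangle^2\le k/n.$$
Hence $\sum_{t\notin\mathcal K}\|Zx_t\|\le48qT\sqrt{k/n}$, except with probability $1/24$. For small $\epsilon_1$, this bound is less than $k/2$. Thus (6) is negative with overall probability at least $1/48$.

The other two parts use the next lemma, which is proved in Part B. Let $k_0=\max\{1,\lfloor10^{-4}q^{-2}\rfloor\}$, so that $q^{-2}/20000\le k_0\le q^{-2}$.

**Lemma 5.** Let $T\ge\max\{n,2k_0+3\}$. Suppose that a vector $v$ satisfies $\|v^\top\bar A^{T-2}\|=1$ and $\|v^\top\bar A^k\|\le T^{-4}$ for $0\le k\le T-2-k_0$. Then recovery fails with probability at least $p^2/400$.

*Part (b).* If $T\le\epsilon_1n/(pq^2)$, take $\bar A=0$. Otherwise, provided $\epsilon_0\le\epsilon_1/2$,
$$T\log^2(eT)\le2\epsilon_0\min\{n/(1-\rho),\,n^2/q^2\}.\tag{17}$$
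Since $T>n$ and $T>\epsilon_1n/q^2$, we get $1-\rho\le2\epsilon_0$ and $n\ge\epsilon_1/(2\epsilon_0)$. For small $\epsilon_0$, it follows that $\rho\ge1/2$, $n\ge6$, and $T\ge2k_0+3$.

Let $S$ be the shift with $e_i^\top S=e_{i+1}^\top$ and $e_n^\top S=0$, and take $\bar A=\rho(I+\kappa S)$. For a polynomial $P(k)=\sum_{i<n}c_i\binom ki$, put $v_\kappa=\sum_{i<n}c_i\kappa^{-i}e_{n-i}$. The binomial theorem gives
$$v_\kappa^\top\bar A^k\to\rho^kP(k)\,e_n^\top\qquad(\kappa\to\infty).$$
Let $j=\lfloor(n-1)/2\rfloor$, let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and choose
$$P(k)=k^j\,\mathsf T_j\Big(\frac k{T-2-k_0}\Big).$$
By (17), $T\log(1/\rho)\le j$, so $k^j\rho^k$ increases on $[0,T]$. The Chebyshev factor has modulus at most one for $0\le k\le T-2-k_0$. At $k=T-2$, it is at least
$$\mathsf T_j(1+k_0/T)\ge\tfrac12\big(1+\sqrt{k_0/T}\big)^j\ge2^{j\sqrt{k_0/T}-1}\ge2T^4,$$
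again by (17). For large $\kappa$, a multiple of $v_\kappa$ therefore satisfies the hypothesis of Lemma 5.

*Part (c).* For small $\epsilon_0$, the hypotheses give $T\ge2k_0+3$ and $\lambda^{k_0}\ge T^4$. Apply Lemma 5 with $v=\lambda^{2-T}e_1$. ∎

### B. Proofs for Results in Appendix

#### 1) Proof of Lemma 4

Write $w_s=\Omega_s\omega_s$, where
$$\Omega_s=\operatorname{diag}(\xi_{s-1}I_n,\sqrt p\,I_m),\qquad\omega_s=\operatorname{col}(\sqrt n\,\ell_{s-1}f_{s-1},\ u_s/\varsigma).$$
The matrices $\Omega_s$ are independent, with $\Omega_s^2\preceq I$ and $\mathbb E\Omega_s^2\preceq pI$. The vector $\omega_s$ is $\mathcal G_s$-measurable and $2R$-dominated given $\mathcal G_{s-1}$. Lemma 1 with $v=2\sqrt N$ gives the bound on $\|Y_t\|$.

For an index $\alpha=(s,i)$, let $\Gamma_\alpha\in\mathbb R^{T\times N}$ have $t$th row $(h_{t-s}e_i)^\top$, and put $\hat\Gamma_\alpha=(\Omega_s)_{ii}\Gamma_\alpha$. With $Z_s=\sum_i\omega_{si}\hat\Gamma_{si}$, we have $\sqrt{pT}\,Y=\sum_sZ_s$. Therefore
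$$pT\,Y^\top Y=\sum_sZ_s^\top Z_s+\Xi+\Xi^\top,\qquad\Xi=\sum_{s'<s}Z_s^\top Z_{s'}.\tag{18}$$

*Step 1: Diagonal terms.* Given $\mathcal F_{s-1}$, the covariance of $w_s$ is diagonal with entries at most $p$. For $s\ge1$, the entries are at least $c^2p/2$. Moreover, $\sum_\alpha\Gamma_\alpha^\top\Gamma_\alpha=T\Sigma(h)$, and the terms with $s=0$ have total trace at most $4N$. Hence
$$\frac{c^2p}2\Big(\frac T5-4N\Big)I\preceq\sum_s\mathbb E[Z_s^\top Z_s\mid\mathcal F_{s-1}]\preceq pT\,I.\tag{19}$$

Lemma 1, applied conditionally to $\operatorname{vec}Z_s$, gives $\mathbb P(\|Z_s\|_F^2>CN\Lambda^2\mid\mathcal F_{s-1})\le e^{-10\Lambda}$. Domination gives $\mathbb E[\|Z_s\|_F^4\mid\mathcal F_{s-1}]\le CN^2\Lambda^2$. By Cauchy–Schwarz, setting $Z_s$ to zero when $\|Z_s\|_F^2>CN\Lambda^2$ changes the sum in (19) by at most $CTN\Lambda e^{-5\Lambda}\le C$.

Now apply Lemma 2 to the truncated terms. It shows that $\sum_sZ_s^\top Z_s$ differs from the sum in (19) by at most
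$$C\big(\sqrt{pTN\Lambda^3}+N\Lambda^3\big)\le C\sqrt\epsilon\,c^2pT.\tag{20}$$

*Step 2: Coefficient bounds.* We have
$$\sum_\alpha\Gamma_\alpha^\top\Gamma_\alpha\preceq TI,\qquad\sum_\alpha\Gamma_\alpha\Gamma_\alpha^\top\preceq MI,\qquad\sum_\alpha\operatorname{vec}\Gamma_\alpha(\operatorname{vec}\Gamma_\alpha)^\top\preceq MI.$$
The first inequality follows from $\Sigma(h)\preceq I$. The second says that $\sum_s\|\sum_tv_th_{t-s}\|_F^2\le M\|v\|^2$. The third says that convolution with $h$ has norm at most $\sqrt M$. Both follow from Parseval's identity and (4).

In each of the three sums, the terms with a given $s$ have total trace at most $4N$. Apply Lemma 2 using the independence of the $\Omega_s$. With $\hat M=C(pM+N\Lambda)$, we obtain
$$\sum_\alpha\hat\Gamma_\alpha^\top\hat\Gamma_\alpha\preceq CpT\,I,\qquad\sum_\alpha\hat\Gamma_\alpha\hat\Gamma_\alpha^\top\preceq\hat MI,\qquad\Big\|\sum_\alpha v_\alpha\hat\Gamma_\alpha\Big\|_F^2\le\hat M\|v\|^2\ \text{ for all }v.\tag{21}$$

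*Step 3: Flattenings.* Put $K_{\alpha\beta}=\hat\Gamma_\alpha^\top\hat\Gamma_\beta$. Let $K'_{\alpha\beta}=K_{\alpha\beta}$ if the time of $\beta$ is strictly earlier than that of $\alpha$, and $K'_{\alpha\beta}=0$ otherwise. We bound four arrangements of these blocks.

The horizontal concatenation over all pairs has squared norm at most
$$\Big\|\sum_\alpha\hat\Gamma_\alpha^\top\Big(\sum_\beta\hat\Gamma_\beta\hat\Gamma_\beta^\top\Big)\hat\Gamma_\alpha\Big\|\le CpT\hat M.$$
The same bound holds for the vertical concatenation.

The matrix with $K_{\alpha\beta}$ in block position $(\alpha,\beta)$ is $\operatorname{row}(\hat\Gamma_\alpha)^\top\operatorname{row}(\hat\Gamma_\beta)$, so its norm is at most $\hat M$. For the matrix with $K_{\alpha\beta}$ in position $(\beta,\alpha)$, the bilinear form at block vectors $y,y'$ is
$$\sum_{t,j,l}\Big(\sum_\alpha\hat\Gamma_\alpha(t,j)\,y'_\alpha(l)\Big)\Big(\sum_\beta\hat\Gamma_\beta(t,l)\,y_\beta(j)\Big).$$
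By Cauchy–Schwarz and the last bound in (21), this is at most $\hat M\|y\|\|y'\|$.

In these last two arrangements, replacing $K$ by $K'$ multiplies the norm by at most $\lceil\log_2T\rceil$; compare [21]. Indeed, the strict triangle of time pairs splits dyadically into that many families of rectangles, and the rectangles within a family have disjoint rows and disjoint columns.

All four arrangements of $K'$ thus have norm at most
$$v_0=C\big(\sqrt{pT\hat M}+\hat M\Lambda\big).$$

*Step 4: Cross terms.* Write $\Xi=\sum_\alpha\omega_\alpha Q_\alpha$, where $Q_\alpha=\sum_\beta\omega_\beta K'_{\alpha\beta}$ is predictable for $(\mathcal G_s)$. Each of $\operatorname{row}(Q_\alpha)$ and $\operatorname{col}(Q_\alpha)$ is linear in $\omega$, with coefficients that depend only on $\xi$. The concatenations of those coefficients are the four arrangements of Step 3.

Lemma 1 therefore bounds the norms of $\operatorname{row}(Q_\alpha)$ and $\operatorname{col}(Q_\alpha)$ by $CRv_0\sqrt\Lambda$. Applying Lemma 1 once more gives
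$$\|\Xi\|\le CR^2\Lambda v_0\le C\Lambda^2\big(\sqrt{pT\hat M}+\hat M\Lambda\big)\le C\sqrt\epsilon\,c^2pT,$$
because (5) implies $\hat M\le C\epsilon c^4pT/\Lambda^4$. Combining this with (18)–(20), for small enough $\epsilon$, proves the lemma. ∎

#### 2) Proof of Lemma 5

For $0\le t<T$, write $v^\top x_t=y_t+r_t$, where
$$y_t=\sum_{k=T-1-k_0}^{t-1}v^\top\bar A^k\bar d_{t-1-k}.$$
Then $\sum_t|r_t|\le T^{-2}$. The vector $y$ is supported on the last $k_0$ times and depends only on $\bar d_0,\dots,\bar d_{k_0-1}$. It is therefore independent of the pairs $(\xi_t,f_t)$ at those last times.

For a unit vector $e$, we have $\mathbb E\langle e,f_0\rangle^2=1/n$ and $\mathbb E\langle e,f_0\rangle^4\le3/n^2$. The variable $y_{T-1}$ is the sum of $v^\top\bar A^{T-2}\bar d_0$ and an independent symmetric variable. By the Paley–Zygmund inequality, $\|y\|\ge(2n)^{-1/2}$ with probability at least $p/24$. Condition on such a $y$, and consider the event
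$$\Big\|\sum_{t\in\mathcal K}y_tf_t\Big\|-\sum_{t\notin\mathcal K}|y_t|\ge\frac{\|y\|}2.\tag{22}$$

If $k_0=1$, this event holds whenever $\xi_{T-1}=1$, which has probability $p$.

If $k_0>1$, then $\mathbb E\sum_{t\notin\mathcal K}|y_t|\le q\sqrt{k_0}\,\|y\|\le\|y\|/100$. With probability at least $0.9$, this sum is at most $\|y\|/10$, and then $\sum_{t\in\mathcal K}y_t^2\ge0.99\|y\|^2$. By (3), the first term in (22) is at least $0.7\|y\|$ with conditional probability at least $1/12$.

In both cases, (22) and $\|y\|\ge(2n)^{-1/2}$ hold together with probability at least $p^2/400$. Since $T^{-2}<(8n)^{-1/2}$, the left side of (22) stays positive when $y_t$ is replaced by $v^\top x_t$. Let $e$ be the unit vector in the direction of $\sum_{t\in\mathcal K}(v^\top x_t)f_t$. Then (6) is negative for $Z=ev^\top$. ∎
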